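# The exact rate of the Lasso with within group structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** With $s$ active groups, the prediction error of the structured group Lasso is known to be at most $sT_0/n$, up to logarithmic terms, where $T_0$ is the hidden truncation level of the weights. We ask whether $T_0$ is a feature of the problem, of the estimator, or only of the tuning. For well-conditioned designs and general weights, we find the three exact rates. The quantity $sT_0/n$ enters with power $1$ under the usual tuning, with power $4/3$ under the best tuning, and with power $2$ in the minimax rate. For slowly growing weights, no other penalty built from the same two norms, convex or not, improves on the power $4/3$.

*Keywords and phrases:* group Lasso, lower bound, oracle inequality, tuning.

## 1. Introduction

Consider the linear model
$$\mathbf Y=\sum_{j=1}^p\mathbf X_j\beta_j^0+\epsilon=\mathbf X\beta^0+\epsilon,$$
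where $\epsilon$ is $\mathcal N(0,I)$-distributed in $\mathbb R^n$. Each $\mathbf X_j$ is an $(n\times T)$-matrix with $\mathbf X_j^T\mathbf X_j/n=I$, and we take $p\ge n\ge3$. The prediction error of $\hat\beta$ is
$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2:=\|\mathbf X(\hat\beta-\beta^0)\|_2^2/n .$$
Let $1=w_1\le\dots\le w_T$ be weights, and $W:=\mathrm{diag}(w_t)$. The structured group Lasso of van de Geer [17] minimizes
$$\|\mathbf Y-\mathbf X\beta\|_2^2/n+\mathrm{pen}(\beta),\qquad \mathrm{pen}(\beta):=\lambda\sum_{j=1}^p\|\beta_j\|_2+\nu\sum_{j=1}^p\|W\beta_j\|_2,$$
with $\lambda,\nu\ge0$ (in [17], $\nu$ is written $\lambda\mu$). Let $\mathcal B(s)$ be the set of $\beta$ with at most $s$ non-zero groups and with $\max_j\|W\beta_j\|_2\le1$.

On $\mathcal B(s)$, the bound of [17] is $sT_0/n$ up to logarithmic factors, where the *hidden truncation level* $T_0$ depends only on $n$ and the weights. The penalty goes back to Meier et al. [8]. Sharper bounds were obtained by Koltchinskii and Yuan [5], Raskutti et al. [11], Suzuki and Sugiyama [15] and Tan and Zhang [16]. These rest on local Rademacher complexities or entropy integrals, and in our notation give at best $s(T_0+\log p)/n$. For $w_t=t^m$ with $m>1/2$, this is the minimax rate. For other weights, $T_0$ can exceed the number of variables worth estimating by a power of $n$. Is such a loss really incurred?

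The analyses just mentioned let the penalty exceed the noise by a fixed factor. For $0<\eta\le1$, we say that the pair $(\lambda,\nu)$ has *margin* $\eta$ if, for the realized noise,
$$\mathrm{pen}(\beta)\ge(1+\eta)\,2|\epsilon^T\mathbf X\beta|/n\quad\text{for all }\beta .$$
By convention, every pair has margin $0$. Theorem 7.1 gives the following worst-case rates over $\mathcal B(s)$, with matching upper and lower bounds. The levels $T_*\lesssim T_1\lesssim T_0$ are defined in Section 2.

| Procedure | Exact rate |
|---|---|
| structured group Lasso, fixed positive margin | $s\log p/n+sT_0/n$ |
| structured group Lasso, best tuning | $s(T_1+\log p)/n+(sT_0/n)^{4/3}$ |
| best estimator | $s(T_*+\log p)/n+(sT_0/n)^{2}$ |

The second line is our main result. It can improve on the known bounds for this estimator by a power of $n$. It is also not linear in $s$: the active groups interfere with each other, even when the design is well conditioned.

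The level $T_1$ reflects the variance of ridge regression in one group, and we claim no novelty for it. It produces the critical smoothness $1/4$ seen for Laplacian smoothing by Sadhanala et al. [13] and Green et al. [4]. For one group and $\lambda=0$, our estimator is ridge regression tuned by a smoothed discrepancy principle. Thresholds placed at the expected noise level are familiar there (Stankewitz [14], Averyanov and Celisse [1]). Treating a long tail of weak variables separately is also the approach of Bartlett et al. [2]. None of these papers involves selection among groups. Estimators that truncate explicitly (Ravikumar et al. [12]) or penalize each resolution level separately (Yao and Zhang [18]) fall outside the second line of the table.

Section 2 introduces the truncation levels. Section 3 treats the noise, and Section 4 the design. An oracle inequality is given in Section 5, and the matching lower bound in Section 6. Section 7 collects the exact rates, and Section 8 works out examples. The proofs are in Section 9.

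## 2. Three truncation levels

Let $R^2(t):=\sum_{i>t}w_i^{-2}$. With $t$ ranging over $\{1,\dots,T\}$, define
$$T_0:=\min\{t:\ t^2\ge nR^2(t)\},\qquad T_1:=\min\Big\{t:\ t^3\ge n^2\sum_{i>t}w_i^{-4}\Big\},\qquad T_*:=\max\{t:\ tw_t^2\le n\}.$$
The first is the level of [17], and the last is the usual bias-variance cut-off.

It is convenient to work with a continuous level $\tau>0$. Put
$$\rho:=\tau/n,\qquad h_t:=\min\Big\{1,\frac1{\rho w_t^2}\Big\},\qquad d_1:=\sum_th_t,\qquad d_2:=\sum_th_t^2 .$$
Let $H:=\mathrm{diag}(h_t)$, let $k$ be the number of $t$ with $h_t=1$, and let
$$q:=\sum_{t>k}h_t=R^2(k)/\rho .$$
We show the dependence on $\tau$ only when needed. As $d_1$ and $d_2$ are continuous and non-increasing in $\tau$, the equation
$$\tau=d_2(\tau)+\frac{s\,d_1^2(\tau)}n+\eta\,d_1(\tau)\tag{2.1}$$
has a unique solution, which we call $\tau(s,\eta)$.

The middle term has a simple explanation. A linear smoother in $\mathbb R^n$ that spends $d_1$ degrees of freedom on each of $s$ groups has total variance at least $(sd_1)^2/n$.

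**Lemma 2.1.** *We have $T_*\le2T_1$ and $T_1\le4T_0$. If $2sT_0\le n$ and $0\le\eta\le1$, then $\tau(s,\eta)\le6T_0$ and, with universal constants,*
$$\frac{s\,\tau(s,\eta)}n\asymp\frac{sT_1}n+\Big(\frac{sT_0}n\Big)^{4/3}+\sqrt\eta\,\frac{sT_0}n .$$

## 3. Splitting the noise

Write $\ell:=\log p$. In this section, $\tau$ is any level with $d_2\le\tau$ and $\ell\le\tau\le n/2$. Let
$$V_j:=\mathbf X_j^T\epsilon/\sqrt n,\qquad Q_j:=\sum_{t>k}h_tV_{j,t}^2 .$$
Let $\mathcal T$ be the event that, for all $j\le p$ and $i\le T$,
$$|Q_j-q|\le7\tau,\quad \|HV_j\|_2^2\le8\tau,\quad |V_{j,k}|\le2\sqrt\ell,\quad \sum_{t\le i}V_{j,t}^2\ge\frac i2-6\ell,\quad \|\epsilon\|_2\le2\sqrt n .$$

**Lemma 3.1.** *We have $\mathbb P(\mathcal T)\ge1-7/p$.*

The first $k$ coordinates of $V_j$ will be dominated by the first penalty in the usual way. The second penalty is set only just above the remaining noise. Let
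$$b^2:=R^2(k)+A\tau^2/n=\rho(q+A\tau),\qquad 32\le A\le64,\tag{3.1}$$
and
$$G_j(u):=b\|Wu\|_2-\sum_{t>k}V_{j,t}u_t,\qquad U_{j,t}:=h_tV_{j,t}\,\mathrm 1\{t>k\}.$$

**Lemma 3.2.** *On $\mathcal T$, for all $j$ and all $u\in\mathbb R^T$,*
$$G_j(u)\ge\frac{\tau\sqrt\rho}{\sqrt{d_1+\tau}}\,\|Wu\|_2,\qquad G_j(u+U_j)\le36\tau+\frac\rho2\|Wu\|_2^2 .$$

Thus the penalty and the noise almost cancel at $u+U_j$. For this reason we will compare the estimator with a random oracle, obtained by adding $U_j$ to each active group.

## 4. The condition on the design

Let $N$ be the norm on $\mathbb R^{pT}$ whose dual is
$$N^*(v):=\max_{j\le p,\ i\le T}\Big(\frac1{i+\ell}\sum_{t\le i}v_{j,t}^2\Big)^{1/2}.$$
It is a variant of the wedge norm of Micchelli et al. [9]. It uses the ordering of the variables, but not the weights.

**Lemma 4.1.** *Let $g_{j,1}\ge\dots\ge g_{j,T}\ge0$ for each $j$, and let $u_{j,t}=\sqrt{g_{j,t}}\,x_{j,t}$. Then*
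$$N(u)\le\sum_j\Big(\sum_tg_{j,t}+\ell g_{j,1}\Big)^{1/2}\|x_j\|_2 .$$

**Definition.** *The* ordered eigenvalue condition *holds with constant $L\ge1$ if, for all $\beta$,*
$$\frac1L\|\beta\|_2-\frac L{\sqrt n}N(\beta)\le\|\beta\|_{\hat\Sigma}\le L\|\beta\|_2+\frac L{\sqrt n}N(\beta).\tag{4.1}$$

For $T=1$, inequalities of this form are due to Raskutti et al. [10]. The condition is two-sided, so it asks for more than a compatibility condition does. It holds for normalized sub-Gaussian designs, even when $T=n$ and every group spans $\mathbb R^n$.

**Lemma 4.2.** *Let $\tilde{\mathbf X}$ have rows $\Sigma^{1/2}\xi_i$, where the $\xi_i$ are independent and isotropic with sub-Gaussian norm at most $\Lambda$, and where the eigenvalues of $\Sigma$ lie in $[\Lambda^{-2},\Lambda^2]$. Normalize each group by Gram–Schmidt, so that $\tilde{\mathbf X}_j=\mathbf X_jM_j$ with $M_j$ upper triangular. There are $c>0$ and $L$, depending only on $\Lambda$, such that (4.1) holds with probability at least $1-e^{-cn}$ whenever $\ell\le cn$.*

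From now on, the design is fixed and satisfies (4.1). In Sections 6 and 7 we also assume, for some $K\ge1$, that
$$w_{t+1}\le Kw_t,\qquad t<T.\tag{4.2}$$
The letters $c$ and $C$ stand for suitably small and suitably large positive constants, depending only on $L$ and $K$.

## 5. An oracle inequality below the hidden truncation level

**Theorem 5.1.** *Let the weights be arbitrary and $0\le\eta\le1$. Suppose that $\tau\ge C\max\{\tau(s,\eta),\ell\}$ and $s\tau\le cn$. Take*
$$\lambda=12\sqrt{\frac\tau n},\qquad \nu=2\sqrt{\frac{R^2(k)}n+\frac{A\tau^2}{n^2}},\qquad 32\le A\le64 .$$
*On $\mathcal T$, this pair has margin $\eta$, and for all $\beta$ with at most $s$ non-zero groups,*
$$\|\hat\beta-\beta^0\|_{\hat\Sigma}\le\|\beta-\beta^0\|_{\hat\Sigma}+C\sqrt{\frac\tau n\Big(s+\sum_j\|W\beta_j\|_2^2\Big)} .$$
*The same holds with $\mathbf X\beta^0$ replaced by an arbitrary mean vector.*

The factor $2$ in $\nu$ matters. Replacing it by a larger constant creates a fixed positive margin, and by Theorem 7.1 this brings back the rate $sT_0/n$. On the other hand, $q\le\sqrt{n\tau/s}$, so the permitted interval for $\nu$ has relative width at least of order $\sqrt{s\tau/n}$. Note that the tuning uses the noise variance and a bound on $s$. We do not address adaptation to these.

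## 6. A lower bound for all tuning parameters

The lower bound uses little of the form of the penalty.

**Definition.** *A vector $\hat\beta$ is of* ridge type *if for each $j$ with $\hat\beta_j\ne0$ there are $\alpha_j,\gamma_j\ge0$ such that*
$$\mathbf X_j^T(\mathbf Y-\mathbf X\hat\beta)/n=(\alpha_jI+\gamma_jW^2)\hat\beta_j .$$

Consider any penalty that is a non-decreasing function of the $2p$ numbers $\|\beta_j\|_2$ and $\|W\beta_j\|_2$. Every local minimizer $\hat\beta$ of the penalized least squares criterion is then of ridge type. Indeed, with the other groups fixed, $\hat\beta_j$ minimizes the residual sum of squares subject to $\|\beta_j\|_2\le\|\hat\beta_j\|_2$ and $\|W\beta_j\|_2\le\|W\hat\beta_j\|_2$, and Lagrange multipliers exist when $\hat\beta_j\neq0$. This covers the penalties of [8], the elastic net of [15], the non-convex constraints of Yuan and Zhou [19], and reweighted or refitted versions of these.

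We call a vector of ridge type *regular* if at least one of the following holds:

- (a) $\sum_tw_t^{-2}\ge24\log p$;
- (b) it has at most $s$ non-zero groups;
- (c) it is a structured group Lasso for some $\lambda,\nu\ge0$, and $p\ge n^2$.

**Theorem 6.1.** *Let $\tau\ge\tau(s,0)$, $\ell\le c\tau$ and $s\tau\le cn$. Define $\beta^0\in\mathcal B(s)$ by $\beta^0_{j,k}=\sqrt{\tau/n}$ for $j\le s$, with all other entries zero. With probability at least $1-Cp^{-c}$, the following statements hold simultaneously for all regular $\hat\beta$.*

*(i) If $\tau=\tau(s,0)$, then*
$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2\ge c\,s\tau/n .\tag{6.1}$$

*(ii) If $\tau=\tau(s,\eta)$ and $\hat\beta$ is a structured group Lasso with margin $\eta$, then (6.1) holds.*

*(iii) If $\tau\le T_0/16$, then either (6.1) holds or $\sum_j\|W\hat\beta_j\|_2\ge c\,sT_0/\tau$.*

Since the statement is simultaneous, the tuning may depend on the data and even on $\beta^0$. By case (b), ridge regression on the true active set does no better.

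The oracle inequality of [17] also controls the estimated smoothness $\sum_j\|W\hat\beta_j\|_2$. Part (iii) shows that this control has to be given up: improving on $sT_0/n$ by a large factor makes the estimate rougher than the truth by a factor of at least the same order.

## 7. The exact rates

Let $\mathcal R_*(s)$ be the infimum of all $r$ for which some estimator satisfies
$$\mathbb P\big(\|\hat\beta-\beta^0\|_{\hat\Sigma}^2\le r\big)\ge2/3\qquad\text{for all }\beta^0\in\mathcal B(s).$$
Define $\mathcal R_\eta(s)$ in the same way, with two changes. The estimator must be a structured group Lasso, with possibly data-dependent $(\lambda,\nu)$, and the event must include that $(\lambda,\nu)$ has margin $\eta$. In particular, $\mathcal R_0(s)$ is the rate under the best tuning.

**Theorem 7.1.** *Assume (4.1), (4.2), $p\ge n^2$ and $s(T_0+\log p)\le cn$. Then for all $0\le\eta\le1$, with constants depending only on $L$ and $K$,*
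$$\mathcal R_\eta(s)\asymp\frac{s(T_1+\log p)}n+\Big(\frac{sT_0}n\Big)^{4/3}+\sqrt\eta\,\frac{sT_0}n$$
*and*
$$\mathcal R_*(s)\asymp\frac{s(T_*+\log p)}n+\Big(\frac{sT_0}n\Big)^2 .$$

In this range, each of the rates tends to zero exactly when $s(T_0+\log p)/n$ does. So the hidden truncation level decides whether consistent prediction is possible at all, although it does not by itself give the best rate.

## 8. Polynomial weights

Let $T=n$, $w_t=t^m$, $p\ge n^2$ and $\log p\le n^{1/(2m+1)}$. For $m>1/2$, the three levels are all of order $n^{1/(2m+1)}$, and we recover the known rate.

Now let $0<m<1/2$. Then $T_0\asymp n^{1-m}$ and $T_*\asymp n^{1/(2m+1)}$. Moreover, $T_1\asymp T_*$ for $m>1/4$, and $T_1\asymp n^{1-4m/3}$ for $m<1/4$. For $m\ne1/4$ and $s=o(n^m)$, Theorem 7.1 gives
$$\mathcal R_1(s)\asymp\frac s{n^m},\qquad \mathcal R_0(s)\asymp sn^{-\frac{2m}{2m+1}}+\Big(\frac s{n^m}\Big)^{4/3},\qquad \mathcal R_*(s)\asymp sn^{-\frac{2m}{2m+1}}+\Big(\frac s{n^m}\Big)^2 .$$
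The usual tuning is therefore never rate optimal. The best tuning is rate optimal if and only if
$$s=O\Big(n^{\frac{2m(4m-1)}{2m+1}}\Big).$$
For example, when $m=1/3$, the rate improves from $sn^{-1/3}$ to the minimax rate $sn^{-2/5}$ as long as $s=O(n^{2/15})$. Beyond that it is $s^{4/3}n^{-4/9}$. If $24\log p\le n^{1-2m}$, condition (a) holds, so Theorem 6.1 covers all estimators of ridge type.

The gaps do not require $\sum_tw_t^{-2}$ to be large. For $w_t=\min\{t,\sqrt n\}$ this sum is at most $3$. With $\log p\le n^{1/3}$ and $s=o(\sqrt n)$, the three rates are
$$s/\sqrt n,\qquad s^{4/3}n^{-2/3},\qquad sn^{-2/3}+s^2/n .$$

## 9. Proofs

We write $\|\cdot\|$ for the Euclidean norm, and rescale by
$$Z:=\mathbf X/\sqrt n,\qquad\theta:=\sqrt n\beta,\qquad a:=\sqrt n\lambda/2,\qquad b:=\sqrt n\nu/2 .$$
The structured group Lasso then minimizes
$$\tfrac12\|\mathbf Y-Z\theta\|^2+\sum_j\big(a\|\theta_j\|+b\|W\theta_j\|\big).$$

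We use the inequalities of Laurent and Massart [6, Lemma 1]. For $g_t\ge0$ and independent standard normal $\xi_t$,
$$-2\|g\|\sqrt x\le\sum_tg_t(\xi_t^2-1)\le2\|g\|\sqrt x+2\|g\|_\infty x,\tag{9.1}$$
where each inequality fails with probability at most $e^{-x}$.

**Proof of Lemma 2.1.** For $r=0,1$, let $\tau_r$ solve $d_{r+1}(\tau)=\tau$. As $d_2(T_*)\ge T_*$ and $d_2\le d_1\le T$, we have $1\le T_*\le\tau_1\le\tau_0\le T$. For $t=T_r$,
$$d_{r+1}(t)\le t+(n/t)^{r+1}\sum_{i>t}w_i^{-2(r+1)}\le2t,$$
so $\tau_r\le2T_r$. Conversely, $k=k(\tau_r)$ satisfies $k\le\tau_r$ and $n^{r+1}\sum_{i>k}w_i^{-2(r+1)}\le\tau_r^{r+2}$. Hence $T_r\le\lceil\tau_r\rceil\le2\tau_r$. This proves the first assertion.

Let
$$\bar\tau:=\max\big\{\tau_1,\ (s\tau_0^4/n)^{1/3},\ \sqrt\eta\,\tau_0\big\}.$$
Then $\bar\tau\le\tau_0$, because $s\tau_0\le n$. It remains to show that $\bar\tau/2\le\tau(s,\eta)\le3\bar\tau$.

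The function $\tau d_1(\tau)$ is non-decreasing, so $d_1(\bar\tau)\le\tau_0^2/\bar\tau$. At $\bar\tau$, each term on the right of (2.1) is therefore at most $\bar\tau$. This gives the upper bound.

If $\tau_1\le\tau\le\tau_0/2$, then $k=k(\tau)\le d_2(\tau)\le\tau_0/2$, while $\tau_0=d_1(\tau_0)\le k+nR^2(k)/\tau_0$. Hence
$$d_1(\tau)\ge q(\tau)\ge\frac{\tau_0^2}{2\tau},\qquad\tau_1\le\tau\le\tau_0/2 .\tag{9.2}$$
Take $\tau=\tau(s,\eta)$, which is at least $\tau_1$. Either $\tau>\tau_0/2$, or (2.1) and (9.2) give $\tau^3\ge s\tau_0^4/(4n)$ and $\tau^2\ge\eta\tau_0^2/2$. In both cases $\tau\ge\bar\tau/2$. □

**Proof of Lemma 3.1.** Each $V_j$ is $\mathcal N(0,I)$-distributed. Apply (9.1) with $x=2\ell$ to $g_t=h_t\mathrm 1\{t>k\}$ and to $g_t=h_t^2$. In both cases $\|g\|^2\le\tau$ and $\|g\|_\infty\le1$, so the deviations are at most $(2\sqrt2+4)\tau\le7\tau$. By the union bound, the first two requirements fail with probability at most $3/p$.

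The third fails with probability at most $2/p$. For the fourth, use (9.1) with $x=3\ell$ and $i-2\sqrt{ix}\ge i/2-2x$. It fails with probability at most $pT/p^3\le1/p$. The last fails with probability at most $e^{-n/2}\le1/p$. □

**Proof of Lemma 3.2.** For $t>k$ we have $\rho w_t^2h_t=1$. Hence
$$\sum_{t>k}V_{j,t}u_t=\rho\langle WU_j,Wu\rangle,\qquad\rho\|WU_j\|^2=Q_j .$$
By Cauchy–Schwarz, $G_j(u)\ge(b-\sqrt{\rho Q_j})\|Wu\|$. The first claim follows from
$$b-\sqrt{\rho Q_j}=\sqrt\rho\,\frac{q+A\tau-Q_j}{\sqrt{q+A\tau}+\sqrt{Q_j}}\ge\frac{25\tau\sqrt\rho}{16\sqrt{d_1+\tau}} .$$
For the second, use $by\le b^2/(2\rho)+\rho y^2/2$ and complete the square:
$$G_j(u+U_j)\le\frac{b^2}{2\rho}+\frac\rho2\|Wu\|^2-\frac\rho2\|WU_j\|^2=\frac{q+A\tau-Q_j}2+\frac\rho2\|Wu\|^2 .$$
The first term on the right is at most $71\tau/2$. □

**Proof of Lemma 4.1.** If $N^*(v)\le1$, summation by parts gives $\sum_tg_{j,t}v_{j,t}^2\le\sum_tg_{j,t}+\ell g_{j,1}$. Now apply Cauchy–Schwarz to $\langle u_j,v_j\rangle$. □

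We record two consequences. Since $1/h_t\le1+\rho w_t^2$,
$$N(u)\le\sqrt{d_1+\ell}\,\sum_j\|H^{-1/2}u_j\|\le\sqrt{d_1+\ell}\,\sum_j\big(\|u_j\|+\sqrt\rho\|Wu_j\|\big).\tag{9.3}$$
If the $g_{j,t}$ of Lemma 4.1 are at most $1$, then (4.1) yields the operator norm bound
$$\|Z\,\mathrm{diag}(g)^{1/2}\|_{\rm op}\le L+\frac L{\sqrt n}\Big(\sum_{j,t}g_{j,t}+\ell\sum_jg_{j,1}\Big)^{1/2}.\tag{9.4}$$

**Proof of Lemma 4.2.** Let $\xi$ be standard normal in $\mathbb R^{pT}$. By Gaussian concentration, for $y\ge2$,
$$\mathbb P\big(N^*(\xi)>1+y\big)\le p\sum_{i\ge1}e^{-y^2(i+\ell)/2}\le2e^{-y^2/2}.$$
So $\mathbb EN^*(\xi)$ is bounded by a universal constant.

Let $\Xi$ be the matrix with rows $\xi_i$. Theorem 1.4 of Liaw et al. [7] states that for a bounded set $\mathcal K$, with probability at least $1-e^{-y^2}$,
$$\sup_{x\in\mathcal K}\big|\|\Xi x\|-\sqrt n\|x\|\big|\le C_0\Lambda^2\Big(\mathbb E\sup_{x\in\mathcal K}\langle\xi,x\rangle+y\sup_{x\in\mathcal K}\|x\|\Big),$$
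where $C_0$ is universal. Take $y=\kappa\sqrt n$ and $\mathcal K=\Sigma^{1/2}\{u:\|u\|\le1,\ N(u)\le\kappa\sqrt n\}$. By the Sudakov–Fernique inequality, the expectation is at most $\Lambda\kappa\sqrt n\,\mathbb EN^*(\xi)$. For small $\kappa=\kappa(\Lambda)$, homogeneity then gives, for all $u$,
$$\Big|\frac{\|\tilde{\mathbf X}u\|}{\sqrt n}-\|\Sigma^{1/2}u\|\Big|\le\frac1{2\Lambda}\max\Big\{\|u\|,\frac{N(u)}{\kappa\sqrt n}\Big\}.\tag{9.5}$$

Suppose $\ell\le\kappa^2n/2$, and put $k_0:=\min\{T,\lfloor\kappa^2n/2\rfloor\}$. A vector supported on the first $k_0$ variables of one group has $N(u)\le\kappa\sqrt n\|u\|$. By (9.5), the leading $(k_0\times k_0)$-block $M_j'$ of $M_j$ thus has singular values in $[1/(2\Lambda),2\Lambda]$.

Split a general $u$ as $u'+u''$, according to $t\le k_0$ or $t>k_0$. Put $\bar u_j:=(M_j')^{-1}u_j'$, so that $Zu'=\tilde{\mathbf X}\bar u/\sqrt n$. The matrices $(M_j')^{-T}$ are lower triangular with norm at most $2\Lambda$, so they increase $N^*$ by a factor of at most $2\Lambda$. By duality, $N(\bar u)\le2\Lambda N(u)$. Now (9.5) gives
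$$\frac{\|u'\|}{4\Lambda^2}-\frac{N(u)}{\kappa\sqrt n}\le\|Zu'\|\le4\Lambda^2\|u'\|+\frac{N(u)}{\kappa\sqrt n}.$$
If $k_0=T$ we are done. Otherwise, test $u$ against $v_j=\sqrt{k_0+1}\,u_j''/\|u_j''\|$ (with $0/0=0$), which has $N^*(v)\le1$. This gives $\sum_j\|u_j''\|\le\sqrt2N(u)/(\kappa\sqrt n)$. The sum on the left bounds both $\|u''\|$ and $\|Zu''\|$, and (4.1) follows. □

**Proof of Theorem 5.1.** Here $a=6\sqrt\tau$, and $b$ is given by (3.1). Put $D:=d_1+\tau$. By (2.1) and monotonicity, $d_2\le\tau$, $\eta d_1\le\tau$ and
$$\frac{sD^2}{n\tau}\le\frac{2\tau(s,\eta)}\tau+\frac{2s\tau}n\le\frac1{144L^4}.\tag{9.6}$$
We work on $\mathcal T$. The first $k$ coordinates of $V_j$ have norm at most $\sqrt{8\tau}\le a/2$. Therefore
$$|\langle V_j,u\rangle|\le\frac a2\|u\|+\sqrt{\rho Q_j}\,\|Wu\| .$$
Since $(1+\eta)^2Q_j\le(1+3\eta)(q+7\tau)\le q+31\tau$, the pair $(\lambda,\nu)$ has margin $\eta$.

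Let $S$ be the active set of $\beta$. Define $\tilde\theta_j:=\theta_j+U_j$ for $j\in S$, and $\tilde\theta_j:=0$ otherwise. Write
$$u:=\hat\theta-\tilde\theta,\qquad x:=\|Z\hat\theta-\mathbb E\mathbf Y\|,\qquad y:=\|Z\tilde\theta-\mathbb E\mathbf Y\|,\qquad G(\theta):=\sum_jG_j(\theta_j).$$
Comparing the criterion at $\hat\theta$ and at $\tilde\theta$ gives
$$\frac{x^2}2+G(\hat\theta)\le\frac{y^2}2+G(\tilde\theta)+\frac a2\sum_j\|u_j\|+a\sum_{j\in S}\|u_j\|-a\sum_{j\notin S}\|u_j\| .$$
With $E:=\frac a2\sum_j\|u_j\|+G(\hat\theta)+G(\tilde\theta)$, this implies
$$\frac{x^2}2+E\le\frac{y^2}2+2G(\tilde\theta)+12\sqrt{s\tau}\,\|u\| .\tag{9.7}$$

By (9.3) and the first part of Lemma 3.2, $N(u)\le(D/\tau)E$. So (4.1) and (9.6) give
$$12\sqrt{s\tau}\,\|u\|\le12L\sqrt{s\tau}\,\|Zu\|+12L^2\sqrt{\frac{sD^2}{n\tau}}\,E\le12L\sqrt{s\tau}\,(x+y)+E .$$
Inserting this in (9.7), we get $x^2\le y^2+4G(\tilde\theta)+24L\sqrt{s\tau}(x+y)$. Hence
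$$x\le y+24L\sqrt{s\tau}+2\sqrt{G(\tilde\theta)} .$$
The second part of Lemma 3.2 gives $G(\tilde\theta)\le36s\tau+\frac\tau2\sum_j\|W\beta_j\|^2$.

It remains to bound $y$. We have $\|\tilde\theta-\theta\|^2\le8s\tau$. By (9.3) and (9.6),
$$N(\tilde\theta-\theta)\le\sqrt D\sum_{j\in S}\sqrt{Q_j}\le\sqrt7\,sD\le\sqrt{ns\tau}.$$
Thus (4.1) gives $y\le\|Z\theta-\mathbb E\mathbf Y\|+4L\sqrt{s\tau}$. Dividing by $\sqrt n$ completes the proof. □

**Proof of Theorem 6.1.** Let $\kappa>0$ be small, depending on $L$ and $K$. The constants $C$ below do not depend on $\kappa$. Put $\delta:=\|\theta^0\|=\sqrt{s\tau}$, and assume $\ell\le\kappa^2\tau$ and $\delta\le\kappa\sqrt n$. Since $\tau\ge\tau(s,0)$, we have $k\le d_2\le\tau$ and $sd_1\le\sqrt n\,\delta\le n$. By Lemma 4.1 and (4.1),
$$N(\theta^0)\le s\sqrt{\tau(k+\ell)}\le2\kappa\sqrt n\,\delta,\qquad\|Z\theta^0\|\le3L\delta .$$

We work on $\mathcal T$, and in case (c) on one further event, defined in Step 2. Suppose that $\hat\beta$ is regular and that
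$$\Delta:=Z(\hat\theta-\theta^0)\quad\text{satisfies}\quad\|\Delta\|\le\kappa\delta .$$
We derive a contradiction in (i) and (ii), and the smoothness bound in (iii).

Let $z:=Z^T(\mathbf Y-Z\hat\theta)=V-Z^T\Delta$. When $\hat\theta_j\ne0$, we have $z_{j,t}=\pi_{j,t}\hat\theta_{j,t}$ with $\pi_{j,t}:=\alpha_j+\gamma_jw_t^2$. Put $F_{j,t}:=1/(1+\pi_{j,t})$ for these $j$, and $F_{j,t}:=0$ for the others. The $F_{j,t}$ lie in $[0,1]$ and are non-increasing in $t$. We also write $F$ for the corresponding diagonal matrix. Define
$$\Omega:=\langle z,\hat\theta\rangle\ge0,\qquad\Phi:=\sum_{j,t}F_{j,t},\qquad\Gamma:=\sum_jF_{j,1},\qquad\Psi:=\Phi+\ell\Gamma .$$

*Step 1: a bound for $\Omega$.* We have $\Omega=\langle\epsilon-\Delta,Z\theta^0+\Delta\rangle$ and $\langle\epsilon,Z\theta^0\rangle\le2s\sqrt{\tau\ell}\le2\kappa\delta^2$. So
$$\Omega\le2\kappa\delta^2+2\kappa\sqrt n\,\delta+3L\kappa\delta^2\le C\kappa\sqrt n\,\delta .\tag{9.8}$$
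For a structured group Lasso, $\alpha_j=a/\|\hat\theta_j\|$ and $\gamma_j=b/\|W\hat\theta_j\|$, so that $\Omega=\sum_j(a\|\hat\theta_j\|+b\|W\hat\theta_j\|)$. If it has margin $\eta>0$, then $\Omega\le\Omega/(1+\eta)+\|\Delta\|\|Z\theta^0\|$. Hence
$$\eta\,\Omega\le6L\kappa\delta^2,\tag{9.9}$$
which is trivially true for $\eta=0$ as well.

*Step 2: the use of regularity.* We claim that
$$\ell\Gamma\le\Phi/24+C\Omega+\kappa^2\delta^2 .\tag{9.10}$$
In case (a), this follows from $F_{j,t}\ge F_{j,1}w_t^{-2}$. In case (b), it follows from $\Gamma\le s$.

In case (c), the formulas for $\alpha_j$ and $\gamma_j$ give $\max\{a,b\}^2\,\Gamma\le\Omega$. It suffices to show that $a+b$ is at least of order $\sqrt\ell$. The argument is in the spirit of the lower bounds for weak penalties in Bellec [3].

Choose $n$ disjoint batches of $\lfloor\sqrt p\rfloor$ groups each. By (4.1) and $\ell\le\kappa^4n$, the first columns of the $Z_j$ are at mutual distance at least $1/L$. By Sudakov's minoration, the maximum of $V_{j,1}$ over a batch has mean at least $2c_1\sqrt\ell$, with $c_1=c_1(L)>0$. The average of the $n$ maxima is a $1$-Lipschitz function of $\epsilon$. It is thus at least $c_1\sqrt\ell$ with probability at least $1-p^{-c_1^2/2}$. This is the further event.

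Let $u$ be the indicator vector of the $n$ maximizing variables. By (4.1), $\|Zu\|\le3L\sqrt{n\ell}$. As $z$ is a subgradient of the penalty norm,
$$n(a+b)\ge\langle z,u\rangle\ge c_1n\sqrt\ell-\|\Delta\|\|Zu\|\ge(c_1-3L\kappa^2)\,n\sqrt\ell .$$
For small $\kappa$, this proves (9.10).

*Step 3: a bound for the degrees of freedom.* Summation by parts on $\mathcal T$ gives $\|F^{1/2}V\|^2\ge\Phi/2-6\ell\Gamma$. Also $\|F^{1/2}z\|^2\le\Omega$, because $\pi^2/(1+\pi)\le\pi$. Using $V=z+Z^T\Delta$ and (9.4), we obtain
$$\Phi/2-6\ell\Gamma\le2\Omega+4L^2(1+\Psi/n)\|\Delta\|^2\le2\Omega+4L^2\kappa^2\delta^2+4L^2\kappa^4\Psi .$$
Combine this with (9.10) and (9.8). For small $\kappa$,
$$\Psi\le C(\Omega+\kappa^2\delta^2)\le C\kappa\sqrt n\,\delta .\tag{9.11}$$

*Step 4: the coefficients are well estimated.* We can write $\hat\theta=F^{1/2}x$ with $\|x\|^2=\|\hat\theta\|^2+\Omega$. By Lemma 4.1, (9.8) and (9.11),
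$$\frac{N(\hat\theta)}{\sqrt n}\le\sqrt{\frac\Psi n}\,\big(\|\hat\theta\|+\sqrt\Omega\big)\le C\kappa\big(\|\hat\theta\|+\delta\big).$$
Then (4.1) gives $\|\hat\theta-\theta^0\|\le C\kappa(\|\hat\theta-\theta^0\|+\delta)$. For small $\kappa$, it follows that $\|\hat\theta-\theta^0\|\le C\kappa\delta$.

By (9.4) and $s(d_1+\ell)\le2n$, also $\sum_{j\le s}\|H^{1/2}Z_j^T\Delta\|^2\le C\kappa^2\delta^2$. Hence there is a set $J\subset\{1,\dots,s\}$ with $|J|\ge s/2$ such that
$$\|\hat\theta_j-\theta_j^0\|+\|H^{1/2}(z_j-V_j)\|\le C\kappa\sqrt\tau,\qquad j\in J .\tag{9.12}$$

*Step 5: these groups are shrunk only a little.* For $j\in J$, we have $\hat\theta_{j,k}\ge\sqrt\tau/2$ and $|z_{j,k}|\le C\kappa\sqrt\tau$. So $\pi_{j,t}\le1$ for $t\le k$. For $t>k$, use $\pi_{j,t}\le\pi_{j,k}w_t^2/w_k^2$, together with (4.2) and $\rho w_{k+1}^2>1$. Altogether,
$$\pi_{j,t}\le K^2/h_t,\qquad j\in J,\ t\le T .\tag{9.13}$$
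Thus $F_{j,t}\ge h_t/(2K^2)$ for $j\in J$, and so $sd_1\le4K^2\Psi$. By (9.11),
$$sd_1^2/n\le C\kappa^2\tau .$$
In the setting of (ii), (9.11) and (9.9) give in addition $\eta d_1\le C\kappa\tau$.

Next, fix $j\in J$. For $t\ne k$ we have $\theta^0_{j,t}=0$, so (9.13) gives $h_t|z_{j,t}|\le K^2|\hat\theta_{j,t}-\theta^0_{j,t}|$. With (9.12) and the bound on $z_{j,k}$, this shows that $\|HV_j\|\le C\kappa\sqrt\tau$. Summation by parts on $\mathcal T$ gives $\|HV_j\|^2\ge d_2/2-6\ell$. Hence
$$d_2\le C\kappa^2\tau .$$
In (i) and (ii), equation (2.1) now yields $\tau\le C\kappa\tau$, which is false for small $\kappa$.

*Step 6: proof of (iii).* Here $\tau_1\le\tau\le\tau_0/8$, so $q\ge\tau_0^2/(2\tau)\ge32\tau$ by (9.2). For $j\in J$, (9.13) and (9.12) give
$$K^2\sqrt\tau\,\|W\hat\beta_j\|=K^2\sqrt\rho\,\|W\hat\theta_j\|\ge\Big(\sum_{t>k}h_tz_{j,t}^2\Big)^{1/2}\ge\sqrt{q-7\tau}-\sqrt\tau\ge\sqrt{q/2}.$$
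Thus $\|W\hat\beta_j\|\ge\tau_0/(2K^2\tau)$. Summing over $J$ completes the proof. □

**Proof of Theorem 7.1.** The assumption $s(T_0+\ell)\le cn$ forces $n$ and $p$ to be as large as we need.

*The term $s\ell/n$.* As $s\le\sqrt p$, the Varshamov–Gilbert lemma gives $\exp(cs\ell)$ vectors in $\{0,1\}^p$ with $s$ ones and mutual Hamming distance at least $s/2$. Multiply them by $c_2\sqrt\ell$, with $c_2$ small, and use them as the first coordinates of the $\theta_j^0$. The resulting $\beta^0$ lie in $\mathcal B(s)$.

A difference $u$ of two such vectors has $N(u)\le2\sqrt{s\ell}\,\|u\|$, so $\|u\|/(2L)\le\|Zu\|\le2L\|u\|$. Fano's lemma now gives $\mathcal R_\eta(s)\ge\mathcal R_*(s)\ge cs\ell/n$.

*The rate $\mathcal R_\eta(s)$.* For the upper bound, apply Theorem 5.1 with $\beta=\beta^0$ and $\tau=C\max\{\tau(s,\eta),\ell\}$. For the lower bound, apply Theorem 6.1(ii) if $\ell\le c\tau(s,\eta)$, and the bound $cs\ell/n$ otherwise. Lemma 2.1 puts the result in the stated form.

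*Upper bound for $\mathcal R_*(s)$.* Keep only the first $T_*$ variables of each group. The reduced design satisfies (4.1), and its value of $\tau(s,0)$ is at most $2T_*$. Let $u$ be the discarded part of $\theta^0$. Theorem 5.1, applied to the reduced design, gives an estimator such that with probability at least $1-7/p$,
$$\|Z(\hat\theta-\theta^0)\|\le\|Zu\|+C\sqrt{s(T_*+\ell)} .$$
By the definition of $T_*$, $\|u_j\|^2\le T_*+1$. By (9.3) at level $\tau_0$, $N(u)\le Cs(T_0+\ell)$. So (4.1) gives
$$\|Zu\|^2\le CsT_*+Cs^2(T_0+\ell)^2/n,$$
which is the required bound.

*Lower bound for $\mathcal R_*(s)$.* Suppose that $\theta^0$ has a centered Gaussian prior under which $\beta^0\in\mathcal B(s)$ with probability at least $1-1/p$. Suppose also that $Z\theta^0$ has covariance $B$, with $\|B\|_{\rm op}\le C$. The posterior of $Z\theta^0$ is Gaussian with covariance $B(I+B)^{-1}$, whose trace is at least $c\,\mathrm{tr}B$.

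By Chernoff's bound, a centered Gaussian vector $\xi$ satisfies $\mathbb P(\|\xi\|^2\le y\,\mathbb E\|\xi\|^2)\le\sqrt{ey}$. By Anderson's inequality, a shift cannot increase this probability. Taking $y=1/30$, we conclude that
$$\mathcal R_*(s)\ge c\,\mathrm{tr}B/n .$$
We use two priors, both supported on the groups $j\le s$. For each, (9.1) gives the required probability of $\mathcal B(s)$, and (9.4) gives $\|B\|_{\rm op}\le C$.

If $\ell\le T_*$, let the $\theta^0_{j,t}$ with $t\le T_*$ be independent $\mathcal N(0,1/8)$ variables, and let the others be zero. Then $\|W\beta_j^0\|^2\le\|\theta_j^0\|^2/T_*$ and $\mathrm{tr}B=sT_*/8$.

If $\ell\le\tau_0$, take $H$ at level $\tau_0$. Put $\theta_j^0:=HZ_j^T\xi/\sqrt8$, with one standard normal $\xi\in\mathbb R^n$, independent of $\epsilon$, shared by all $s$ groups. Then $\|W\beta_j^0\|^2\le\|H^{1/2}Z_j^T\xi\|^2/(8\tau_0)$. Moreover, $B=P^2/8$ with $P:=\sum_{j\le s}Z_jHZ_j^T$. Hence
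$$\mathrm{tr}B\ge\frac{(\mathrm{tr}P)^2}{8n}=\frac{(s\tau_0)^2}{8n}.$$

If $\ell>T_*$ or $\ell>\tau_0$, the corresponding term of the rate is already dominated by $s\ell/n$. □
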